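\documentclass[aps,prx,twocolumn,amsmath,amssymb,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bra}[1]{\langle {#1} |}
\newcommand{\ket}[1]{| {#1} \rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vo}{\mathbf{0}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Bipartite discrimination of independently prepared Bell states:\\ an elementary proof by random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Suppose that two parties share $N$ Bell states drawn independently from a known probability distribution. Akibue and Kato proved that if the entropy of the distribution is below one bit, a measurement in a stabilizer basis and one-way classical communication let the parties identify all $N$ states with probability tending to $1$. When at least three Bell states occur, this refutes parallel repetition for games with two classically communicating quantum players. We give a short proof of their theorem from first principles. Both parties measure in the graph-state basis of one random graph and add their outcomes. The analysis consists of expanding a quadratic form, inspecting the edges at one vertex, and taking a union bound. It yields exponential convergence without using the structure theory of stabilizer groups, symplectic geometry, or typical sequences. We also reprove the converse for entropy above one bit, and show that the optimal success probability tends to $1/2$ when the entropy equals one bit and at least three Bell states occur.
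\end{abstract}

\maketitle

\section{Introduction}
Orthogonal quantum states can always be told apart by a joint measurement. Two distant parties, Alice and Bob, who are limited to {\it local operations and classical communication} (LOCC) may be unable to do so, and their disadvantage is one way to quantify how nonlocal an ensemble of states is.

Much is known about perfect discrimination. Two orthogonal pure states are always distinguishable by LOCC \cite{Walgate}, and so are $l$ generalized Bell states of prime local dimension $d$ when $l(l-1)\leq 2d$ \cite{Fan}. In contrast, more than $d$ maximally entangled states of local dimension $d$ never are \cite{Nathanson,Hayashi}. In particular, three Bell states cannot be distinguished without error.

Akibue and Kato \cite{AK} found that this error can vanish when the task is repeated. If $N$ Bell states are drawn independently from a distribution $\vp$ with entropy $H(\vp)<1$, then Alice and Bob can identify all of them with probability tending to $1$. Discrimination is an {\it interactive game}, and a {\it parallel repetition conjecture} would predict that the chance of winning $N$ copies of a game decays exponentially whenever one copy cannot be won with certainty. Their theorem therefore disproves the conjecture for quantum players who communicate classically.

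The proof in \cite{AK} draws a uniformly random maximal stabilizer group. It needs the correspondence between such groups and orthonormal bases, a lemma relating Bob's states for different outcomes of Alice, a count of symplectic self-dual subspaces, and a concentration bound for typical sequences. The shortest alternative we know is to adapt the standard proof of the hashing bound for stabilizer codes \cite{Smith,LBW}. That route also needs the stabilizer formalism, typical sequences, and the probability that a Pauli operator commutes with a random stabilizer group, found by counting or by transitivity of the Clifford group. It must then be translated into an LOCC measurement. The original hashing protocol \cite{BDSW}, recently written out in \cite{TMGL}, instead measures one parity at a time and tracks the remaining Bell labels from round to round. Finally, as observed in \cite{AK}, convergence to $1$ can be deduced from the much stronger theorem on state merging \cite{merging}.

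In this paper, we prove the theorem of \cite{AK}, including the stabilizer form of the measurement and the exponential convergence, without these tools. We keep the idea of random hashing, but use a basis given by an explicit formula in the edges of a graph. The edges are independent bits subject to no constraint, so there are no subspaces to count. The basis is real and Pauli operators permute it up to signs, so both parties can use it and neither adapts to the other. The entropy enters as the derivative at zero of a sum of at most four exponentials, and the same sum gives the converse for $H(\vp)>1$.

The individual ingredients have earlier sources. The action of Pauli operators on graph states \cite{SW,HEB} is known, and our hash function is the map in Eq.~(10) of Cross, Smith, Smolin, and Zeng \cite{CSSZ}. Keyl and Werner \cite{KW} used random graphs to construct quantum codes of positive rate by elementary means. The closest discrimination protocol is that of Fan \cite{Fan}, who reads off a linear function of a generalized Bell label using quadratic phases, in prime dimension and with zero error. Our estimates use Wyner's bound on the rank of an outcome \cite{Wyner} and Gallager's form of the union bound \cite{Gallager}. What we contribute is their combination into a direct proof. Each of these facts is derived where it is used.

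Section \ref{sec:def} sets up the problem. Section \ref{sec:upper} proves the upper bounds on the success probability. Section \ref{sec:construction}, which does not depend on Section \ref{sec:upper}, contains the whole proof of the main theorem. Section \ref{sec:game} draws the consequence for parallel repetition, and Section \ref{sec:conclusion} concludes. Two appendices, not needed for the main theorem, recover the finite-$N$ estimate of \cite{AK} and treat the case $H(\vp)=1$.

\section{Definitions and notations}
\label{sec:def}
Alice and Bob each hold $N$ qubits, with computational basis $\{\ket{\vu}:\vu\in F_2^N\}$. Arithmetic on bit strings is modulo $2$, and $\log$ has base $2$. For $\vx,\vz\in F_2^N$, let
\begin{equation}
 X^{\vx}\ket{\vu}=\ket{\vu+\vx},\qquad Z^{\vz}\ket{\vu}=(-1)^{\vz\cdot\vu}\ket{\vu}.
\end{equation}
To a {\it label} $\vm=(\vz,\vx)\in F_2^{2N}$ we attach the Pauli operator $\sigma_{\vm}=Z^{\vz}X^{\vx}$ and the state
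\begin{equation}
\label{eq:Psi}
 \ket{\Psi_{\vm}}=2^{-N/2}\sum_{\vu}\ket{\vu}\otimes\sigma_{\vm}\ket{\vu}.
\end{equation}
This is a product of $N$ Bell states, the $n$th of which is specified by $m_n=(z_n,x_n)$. (Writing $ZX$ for $Y$ affects only a global phase.) Given a probability vector $\vp=(p_{00},p_{01},p_{10},p_{11})$, the label is drawn with probability $q_{\vm}=\prod_{n=1}^N p_{m_n}$.

The optimal probability of identifying the label is
\begin{equation}
 \gamma^{(N)}(\vp)=\sup_{\{M_{\vm}\}}\sum_{\vm}q_{\vm}\bra{\Psi_{\vm}}M_{\vm}\ket{\Psi_{\vm}},
\end{equation}
where $\{M_{\vm}\}$ ranges over the positive-operator valued measures (POVMs) realizable by LOCC. Allowing only communication from Alice to Bob defines $\gamma_1^{(N)}(\vp)\leq\gamma^{(N)}(\vp)$. The main theorem of \cite{AK} is stated in terms of a third quantity,
\begin{equation}
 \eta^{(N)}(\vp,\ket{\xi})=\max_{\{B_{\vm}\}}\sum_{\vm}q_{\vm}\bra{\xi}\sigma_{\vm}^{\dag}B_{\vm}\sigma_{\vm}\ket{\xi},
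\end{equation}
with the maximum over all $N$-qubit POVMs. It is the optimal probability of identifying a Pauli error that has acted on $\ket{\xi}$. There, $\ket{\xi}$ is required to be a {\it stabilizer state}, that is, a common $+1$ eigenvector of $N$ commuting Hermitian Pauli operators with linearly independent labels.

The entropy $H(\vp)=-\sum_m p_m\log p_m$ will appear through the function
\begin{equation}
 f(s)=\sum_{m:\,p_m>0}p_m(2p_m)^s,\qquad s\in\mathbb{R}.
\end{equation}
Expanding the $N$th power gives
\begin{equation}
\label{eq:product}
 f(s)^N=\sum_{\vm:\,q_{\vm}>0}q_{\vm}(2^Nq_{\vm})^s,
\end{equation}
and at the origin
\begin{equation}
\label{eq:slope}
 f(0)=1,\qquad f'(0)=(1-H(\vp))\ln 2.
\end{equation}

\section{Upper bounds for LOCC measurements}
\label{sec:upper}
We start from a known bound \cite{Nathanson,Hayashi}. For $A,B\geq0$ we have $B\leq(\tr B)\mathbb{I}$, and Alice's half of $\ket{\Psi_{\vm}}$ is maximally mixed. Hence
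\begin{equation}
 \bra{\Psi_{\vm}}A\otimes B\ket{\Psi_{\vm}}\leq 2^{-N}\tr(A\otimes B).
\end{equation}
Every element of an LOCC measurement is a sum of such products, or a limit of such sums. The conditional success probabilities $w_{\vm}=\bra{\Psi_{\vm}}M_{\vm}\ket{\Psi_{\vm}}\in[0,1]$ therefore obey
\begin{equation}
\label{eq:budget}
 \sum_{\vm}w_{\vm}\leq 2^{-N}\sum_{\vm}\tr M_{\vm}=2^N.
\end{equation}
This implies the following two results of \cite{AK}.

\begin{theorem}
\label{theorem:upper}
(i) If $\vp$ has at least three non-zero entries, then $\gamma^{(N)}(\vp)<1$ for all $N\geq1$. (ii) If $H(\vp)>1$, then $\gamma^{(N)}(\vp)$ tends to $0$ exponentially in $N$.
\end{theorem}

\begin{proof}
(i) Let $p_{\min}$ be the least non-zero entry. At least $3^N$ labels have $q_{\vm}\geq p_{\min}^N$, so Eq.~\eqref{eq:budget} gives
\begin{equation}
\label{eq:gap}
 \sum_{\vm}q_{\vm}(1-w_{\vm})\geq(3^N-2^N)\,p_{\min}^N>0
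\end{equation}
for every LOCC measurement.

(ii) Let $s>0$. By H\"older's inequality, $w_{\vm}\leq1$, and Eqs.~\eqref{eq:budget} and \eqref{eq:product},
\begin{equation}
 \Big(\sum_{\vm}q_{\vm}w_{\vm}\Big)^{1+s}\leq\Big(\sum_{\vm}w_{\vm}\Big)^{s}\sum_{\vm}q_{\vm}^{1+s}\leq f(s)^N.
\end{equation}
By Eq.~\eqref{eq:slope}, $f(s)<1$ for small $s>0$.
\end{proof}

\section{Construction of an LOCC measurement from a graph}
\label{sec:construction}
Identify a simple graph on $\{1,\dots,N\}$ with its adjacency matrix $G$, a symmetric matrix over $F_2$ with zero diagonal. Put $Q(\vu)=\sum_{j<k}G_{jk}u_ju_k$ and
\begin{equation}
 \ket{G_{\va}}=2^{-N/2}\sum_{\vu}(-1)^{Q(\vu)+\va\cdot\vu}\ket{\vu},\qquad\va\in F_2^N.
\end{equation}
These vectors form a real orthonormal basis, since they come from the Hadamard basis by the sign changes $\ket{\vu}\mapsto(-1)^{Q(\vu)}\ket{\vu}$. Define the {\it hash} of a label $\vm=(\vz,\vx)$ by
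\begin{equation}
 h_G(\vm)=\vz+G\vx,
\end{equation}
and fix a list of all labels in order of non-increasing probability. The measurement has two steps:
\begin{enumerate}
 \item Alice and Bob both measure in the basis $\{\ket{G_{\va}}\}_{\va}$. Call their outcomes $\va$ and $\vb$.
 \item Alice tells Bob $\va$, and Bob outputs the first label in the list whose hash is $\va+\vb$.
\end{enumerate}
The first lemma shows that $\va+\vb$ is always the hash of the true label.

\begin{lemma}
\label{lemma:shift}
For all $G$, $\va$, and $\vm=(\vz,\vx)$,
\begin{equation}
\label{eq:shift}
 \sigma_{\vm}\ket{G_{\va}}=(-1)^{Q(\vx)+\va\cdot\vx}\ket{G_{\va+h_G(\vm)}}.
\end{equation}
Consequently, $\ket{G_{\vo}}$ is a stabilizer state, and
\begin{equation}
\label{eq:correlated}
 \ket{\Psi_{\vm}}=2^{-N/2}\sum_{\va}\pm\ket{G_{\va}}\otimes\ket{G_{\va+h_G(\vm)}}.
\end{equation}
\end{lemma}

\begin{proof}
The coefficient of $\ket{\vu}$ in $\sigma_{\vm}\ket{G_{\va}}$ is
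\begin{equation*}
 2^{-N/2}(-1)^{\vz\cdot\vu+Q(\vu+\vx)+\va\cdot(\vu+\vx)}.
\end{equation*}
Substituting $Q(\vu+\vx)=Q(\vu)+Q(\vx)+\vu\cdot G\vx$ gives Eq.~\eqref{eq:shift}. In particular, for the $k$th unit vector $\ve_k$, the operator $Z^{G\ve_k}X^{\ve_k}$ multiplies $\ket{G_{\va}}$ by $(-1)^{a_k}$. These $N$ operators are therefore Hermitian, commute, and fix $\ket{G_{\vo}}$, and their labels are independent. Finally, $\sum_{\vu}\ket{\vu}\otimes\ket{\vu}=\sum_{\va}\ket{G_{\va}}\otimes\ket{G_{\va}}$ because the basis is real and orthonormal. Applying $\mathbb{I}\otimes\sigma_{\vm}$ gives Eq.~\eqref{eq:correlated}.
\end{proof}

Now let $G$ be random, with each edge present independently with probability $1/2$.

\begin{lemma}
\label{lemma:collision}
Two fixed distinct labels have the same hash with probability at most $2^{1-N}$.
\end{lemma}

\begin{proof}
Let $(\vz,\vx)\neq\vo$ be their difference. The hashes agree exactly when $G\vx=\vz$, which is impossible if $\vx=\vo$. Otherwise choose $k$ with $x_k=1$. Then $G\vx=\vz$ requires
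\begin{equation}
 G_{jk}=z_j+\sum_{l\neq k}G_{jl}x_l\qquad\text{for all }j\neq k.
\end{equation}
The right-hand sides involve only edges that avoid vertex $k$. Once those are fixed, the $N-1$ independent fair bits $G_{jk}$ must all take prescribed values.
\end{proof}

We can now prove the main theorem, Theorem 2 of \cite{AK}, together with its consequence for one-way LOCC.

\begin{theorem}
\label{theorem:main}
For every $\vp$ and $N\geq1$, there is a graph $G$ such that, with the stabilizer state $\ket{\xi^{(N)}}=\ket{G_{\vo}}$, both $\eta^{(N)}(\vp,\ket{\xi^{(N)}})$ and $\gamma_1^{(N)}(\vp)$ are at least
\begin{equation}
\label{eq:main}
 1-2^sf(-s)^N\qquad\text{for all }0<s\leq1.
\end{equation}
If $H(\vp)<1$, both therefore tend to $1$ exponentially in $N$, and so does $\gamma^{(N)}(\vp)$.
\end{theorem}

\begin{proof}
Let $\delta(G)$ be the probability that the true label $\vm$ shares its hash with an earlier label in the list. By Eq.~\eqref{eq:correlated}, the two-step measurement succeeds with probability $1-\delta(G)$. By Eq.~\eqref{eq:shift}, measuring $\sigma_{\vm}\ket{G_{\vo}}$ in the same basis also reveals $h_G(\vm)$. Thus $\gamma_1^{(N)}(\vp)$ and $\eta^{(N)}(\vp,\ket{G_{\vo}})$ are both at least $1-\delta(G)$.

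A label with $q_{\vm}>0$ has at most $1/q_{\vm}$ predecessors, since each has probability at least $q_{\vm}$. We average over $G$, using Lemma \ref{lemma:collision} with the union bound and then $\min\{1,t\}\leq t^s$:
\begin{align}
 E[\delta(G)]&\leq\sum_{\vm:\,q_{\vm}>0}q_{\vm}\min\Big\{1,\frac{2}{2^Nq_{\vm}}\Big\}\label{eq:oneshot}\\
 &\leq 2^s\sum_{\vm:\,q_{\vm}>0}q_{\vm}(2^Nq_{\vm})^{-s}=2^sf(-s)^N.
\end{align}
A graph minimizing $\delta(G)$ thus satisfies Eq.~\eqref{eq:main}. If $H(\vp)<1$, then $f(-s)<1$ for small $s>0$ by Eq.~\eqref{eq:slope}.
\end{proof}

\section{The discrimination task as an interactive game}
\label{sec:game}
In the game of \cite{AK}, a referee draws $m$ from $\vp$ and hands one qubit of the corresponding Bell state to each player. The players may use LOCC, and they win if both answer $m$. Let $\chi^{(N)}$ be the optimal probability of winning all of $N$ independent copies played in parallel. Bob's answer defines an LOCC measurement, and conversely the outcome of any LOCC measurement can be announced to both players. Hence $\chi^{(N)}=\gamma^{(N)}(\vp)$.

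If $\vp$ has at least three non-zero entries and $H(\vp)<1$, Theorems \ref{theorem:upper} and \ref{theorem:main} give $\chi^{(1)}<1$ and $\chi^{(N)}\rightarrow1$. This is the counterexample to parallel repetition.

For example, $\vp=(0.9,0.05,0.05,0)$ has $f(-1/2)=\sqrt{0.45}+2\sqrt{0.025}<0.99$. Equations \eqref{eq:gap} and \eqref{eq:main} then yield
\begin{equation}
 \chi^{(1)}\leq0.95,\qquad\chi^{(N)}\geq1-\sqrt2\,(0.99)^N.
\end{equation}
For this $\vp$, three copies are already easier to win than one. If $G$ is the triangle, the seven most likely labels $(\vo,\vo)$, $(\ve_k,\vo)$, and $(\vo,\ve_k)$ have the distinct hashes $\vo$, $\ve_k$, and $\ve_k+(1,1,1)$. Therefore $\chi^{(3)}\geq0.9^3+6(0.05)(0.9)^2=0.972$.

\section{Conclusion and Discussion}
\label{sec:conclusion}
We have reproved the theorem of Akibue and Kato from two facts about graph-state bases. Measuring both halves of $\ket{\Psi_{\vm}}$ reveals $\vz+G\vx$, and for a random graph this string separates any two given labels except with probability at most $2^{1-N}$. A label is thus usually recovered when its probability is well above $2^{-N}$, and such labels carry almost all the weight when $H(\vp)<1$ and $N$ is large.

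The proof also specifies a circuit. Each party applies a controlled-$Z$ gate along every edge of $G$ and measures every qubit in the $X$ basis, after which Alice sends $N$ bits. The distribution of $G$ does not depend on $\vp$, which is needed only to order Bob's list. As in \cite{AK}, the argument is probabilistic. It provides neither an explicit sequence of good graphs nor an efficient way to search the list.

\appendix

\section{Recovery of the original finite-size estimate}
\label{appendix:finite}
For each $\epsilon>0$, the proof in \cite{AK} bounds the failure probability by $2^{N(H(\vp)+\epsilon-1)}$ plus the probability that $|{-\frac1N}\log q_{\vm}-H(\vp)|\geq\epsilon$, and estimates the latter by Hoeffding's inequality. We check that graphs achieve the same bound, despite the factor $2$ in Lemma \ref{lemma:collision}.

Write $q_1\geq q_2\geq\cdots$ for the probabilities in list order. For $1\leq K\leq4^N$,
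\begin{equation}
 \sum_{r\leq K}(r-1)q_r\leq\sum_{r'<r\leq K}\frac{q_{r'}+q_r}{2}\leq\frac{K-1}{2}.
\end{equation}
The $r$th label has $r-1$ predecessors, so Lemma \ref{lemma:collision} gives
\begin{equation}
 E[\delta(G)]\leq\frac{K-1}{2^N}+\sum_{r>K}q_r.
\end{equation}
Let $K$ be the number of labels with $q_{\vm}>2^{-N(H(\vp)+\epsilon)}$. It is positive because $\max_m p_m\geq2^{-H(\vp)}$, and it is at most $2^{N(H(\vp)+\epsilon)}$. Every later label satisfies $-\frac1N\log q_{\vm}-H(\vp)\geq\epsilon$, which proves the bound.

\section{Identification at entropy one}
\label{appendix:threshold}
If $\vp$ has at most two non-zero entries, then $\gamma^{(N)}(\vp)=1$ for all $N$. Indeed, two labels of a single Bell pair differ in $x$ or in $z$, and measuring both qubits in the $Z$ basis or the $X$ basis, respectively, reveals that bit.

The only case not yet covered is $H(\vp)=1$ with at least three non-zero entries. We show that $\gamma_1^{(N)}(\vp)$ and $\gamma^{(N)}(\vp)$ then tend to $1/2$. The terms of
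\begin{equation}
 S_N=\log(2^Nq_{\vm})=\sum_{n=1}^N\log(2p_{m_n})
\end{equation}
are independent and identically distributed with mean zero. Their variance is positive, since otherwise every non-zero entry of $\vp$ would equal $1/2$. By the central limit theorem, $\Pr[S_N>t]\rightarrow1/2$ for each fixed real $t$. For $t>1$, Eq.~\eqref{eq:oneshot} gives
\begin{equation}
 \gamma_1^{(N)}(\vp)\geq(1-2^{1-t})\Pr[S_N>t].
\end{equation}
Labels with $S_N\leq-t$ have $q_{\vm}\leq2^{-N-t}$, so Eq.~\eqref{eq:budget} gives
\begin{equation}
 \gamma^{(N)}(\vp)\leq\Pr[S_N>-t]+2^{-t}.
\end{equation}
Letting $N\rightarrow\infty$ and then $t\rightarrow\infty$ proves the claim.

\end{document}
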